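# Difference-in-Differences for Ordinal Outcomes without a Latent Scale: Identifying One-Way Trends from Two Panel Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

With a numerical outcome, the difference-in-differences (DID) design removes additive time-invariant confounders however they are distributed. I show that with an ordinal outcome, no additive latent index model with a nonzero trend has this property, whatever its link. A model with conditionally independent responses has it exactly when time acts on response probabilities through a common matrix. The main result is that two panel waves can identify such a trend, with no proxy, link function or rank preservation. I assume that responses would be exchangeable in the absence of a trend, and that the trend is a common transition matrix crossing each cutoff in at most one direction. The directions need not be known. The counterfactual distribution then has a closed form under an observable determinant condition. That condition is unnecessary if responses are totally positive in a scalar confounder, the groups overlap, and the trend leaves part of every category in place. When the treatment also acts by a one-way transition, a second determinant condition identifies the joint distribution of the potential outcomes among the treated. The result under total positivity extends to continuous outcomes, for a class of upward trends with an atom of stayers.

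## 1 Introduction

The difference-in-differences (DID) design owes its appeal to a simple guarantee. In the linear model, two waves of data remove individual fixed effects, no matter how these differ between the treated and the controls.

Survey outcomes are usually ordinal, and each method available for them gives something up. Yamauchi (2020) identifies the counterfactual distribution by placing the latent outcome of each group in a known location-scale family. Wooldridge (2023) and Boussim (2025) also commit to a known transformation of group-level probabilities. Changes-in-changes needs no link, but with discrete outcomes it yields bounds (Athey and Imbens, 2006; Ghanem, Kédagni and Mourifié, 2023; Hounyo, 2026). It yields a point when its rank-preserving trend is combined with a conditional independence assumption. One can instead condition on the baseline answer (Ding and Li, 2019; Ahn and Kasahara, 2026), but confounding remains when that answer measures the confounder with noise. Ahn and Kasahara address this with finitely many latent types, learned from longer outcome histories.

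In this paper, I first determine what the guarantee requires. With conditionally independent responses, time must act on each respondent's response probabilities through one common matrix $K$. This rules out every additive index model with a trend (Proposition 1).

The difficulty is then to learn $K$. Answers change between waves because of both noise and the trend, and the control group's turnover table confounds the two. My main result is that the order of the categories separates them (Proposition 2). Exchangeable noise contributes a symmetric factor to the table. A trend that crosses each cutoff in one direction contributes a factor that is triangular after reordering. The trend is unique under a determinant condition, which holds, for example, when most controls in each category repeat their answer. Under total positivity, overlap and a positive diagonal for $K$, the counterfactual is identified at every rank of the table, even when $K$ is not.

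The same principle gives two further results. If the treatment is itself a one-way transition and a second determinant condition holds, the share of the treated who benefit is point identified (Proposition 3). Marginal distributions only bound this share (Lu, Ding and Dasgupta, 2018), and monotone response alone identifies the joint distribution only for binary outcomes (Koch and Imai, 2026). For continuous outcomes, total positivity and overlap identify the counterfactual under a class of random upward trends that do not preserve ranks (Proposition 4).

The model of response uncertainty combined with Markov change is due to Coleman (1964). In that tradition, change is separated from unreliability with a third wave (see also Heise, 1969). The matrix $K$ is also a bridge function in the sense of proximal inference, where it is learned from a second proxy or from additional periods (Miao, Geng and Tchetgen Tchetgen, 2018; Imbens, Kallus and Mao, 2021). Sun and Tchetgen Tchetgen (2025) need only two periods, but their bridge is a deterministic monotone map of a continuous outcome. Extracting a symmetric factor from a square table goes back to the quasi-symmetry model of Caussinus (1965), in which the other factor is diagonal. The elementary part of my argument is related to the uniqueness of the Cholesky decomposition. To my knowledge, the two-wave identification results are new.

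Section 2 presents the motivating study and the obstacle for index models. Section 3 develops the method, Section 4 gives an exact numerical example, and Section 5 concludes. All proofs are in Appendix A.

## 2 Unobserved Confounding in a Two-Wave Survey

### 2.1 The debate on mass shootings

Newman and Hartman (2019) and Barney and Schaffner (2019) disagree on whether a nearby mass shooting changes opinion on gun laws. Panel respondents said in 2010 and in 2012 whether the laws should be less strict, unchanged or more strict. The first study conditions on the lagged answer, while the second includes a fixed effects analysis. The choice matters because a survey answer is a noisy draw from a person's views (Zaller and Feldman, 1992). Two people who give the same answer in 2010 need not be comparable.

Yamauchi (2020) recasts the question as an ordinal DID problem. His point estimates depend only on the four group-by-wave marginal distributions. The survey also records which respondents moved where, and I use this information for identification.

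### 2.2 The methodological challenge

Let the outcome take values in $\{0,\dots,J-1\}$, with $J\ge2$. Let $D$ indicate the treated group and let $Y_0=Y_0(0)$ be the baseline answer. The follow-up answer is $Y_1=Y_1(D)$, where $Y_1(0)$ and $Y_1(1)$ are potential outcomes. Distributions are row vectors, and functions of the outcome are column vectors.

Consider a model in which each respondent has an unobserved type $\alpha$. Given $(\alpha,D)$, the untreated answers are independent with distributions $p_0(\alpha)$ and $p_1(\alpha)$. Grant the analyst knowledge of both functions. Call the model *robust* if the law of $(D,Y_0,Y_1)$ always determines the law of $Y_1(0)$ given $D=1$. Here $Y_1(1)$ is unrestricted, and the two groups may have any type distributions with common support.

**Proposition 1 (What Robustness Requires).**

(a) A model is robust if and only if there is a real matrix $K$ with $p_1(\alpha)=p_0(\alpha)K$ for all $\alpha$. If each category is chosen with certainty at baseline by some type, then $K$ is a transition matrix.

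(b) Suppose that $\mathbb P(Y_t(0)<c\mid\alpha)=F_t(\kappa_{ct}-\alpha)$ for $\alpha\in\mathbb R$, where $F_0,F_1$ are any distribution functions and $\kappa_{1t}<\dots<\kappa_{J-1,t}$. Then the model is robust if and only if $p_1=p_0$.

Part (b) covers ordered probit and logit with any change in location, scale or cutoffs. Point identification in these models therefore rests on further restrictions, such as one on the distribution of the confounder. Part (a) shows what to use instead, but leaves open how to learn $K$.

## 3 The Proposed Methodology

### 3.1 The setup

The quantities of interest are

$$\zeta_j=\mathbb P(Y_1(1)=j\mid D=1)-\mathbb P(Y_1(0)=j\mid D=1).$$

Only the second term is unobserved. Let $r$ be the baseline distribution of the treated, and define the turnover table of the controls by

$$M_{jk}=\mathbb P(Y_0=j,\,Y_1=k\mid D=0).$$

I assume throughout that its row sums $\pi_j$ are positive, and write $P_{jk}=M_{jk}/\pi_j$.

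For $c=1,\dots,J-1$, *cutoff* $c$ separates category $c-1$ from category $c$. Let $e_c$ be the indicator of $\{j\ge c\}$, let $\delta_j$ be the indicator of $\{j\}$, and let $\mathbf 1=e_0$ be the vector of ones.

### 3.2 Identification

Let $W$ be the unobserved answer that a respondent would give at follow-up if there were neither a treatment nor a trend.

**Assumption 1 (Exchangeable responses).** Given $D$, the pairs $(Y_0,W)$ and $(W,Y_0)$ have the same distribution.

Assumption 1 holds if the two answers are exchangeable given $D$ and a type of any dimension. It allows personal cutoffs, personal noise levels, serial correlation and arbitrary selection on the type.

**Assumption 2 (Common transition trend).** There is a transition matrix $K$ with $\mathbb P(Y_1(0)=k\mid W=j,Y_0,D)=K_{jk}$.

This is the counterpart of parallel trends. Every model in Proposition 1(a) with a transition matrix $K$ has such a representation: draw $W$ from $p_0(\alpha)$ and apply $K$.

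**Assumption 3 (One-way trend).** The matrix $K$ is *one-way*. That is, for each cutoff $c$, either $K_{jk}=0$ whenever $j<c\le k$, or $K_{jk}=0$ whenever $k<c\le j$.

Assumption 3 restricts only the trend, so observed answers may move both ways. Directions may differ across cutoffs, which accommodates polarization. Respondents may skip categories and overtake one another. Some such restriction is needed, because every table is also explained by $W=Y_0$ and $K=P$, which is the lagged-outcome model.

Let $S$ be the table of $(Y_0,W)$ among the controls. Assumptions 1 and 2 give

$$M=SK,\qquad S=S^\top,\qquad \mathbb P(Y_1(0)=\cdot\mid D=1)=rK. \tag{3.1}$$

Since $K^\top SK$ is symmetric, the unknown $S$ can be eliminated:

$$K^\top M=M^\top K. \tag{3.2}$$

In words, applying the trend to the baseline answer makes it exchangeable with the follow-up answer. This equation is linear in $K$.

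To solve it, label cutoff $c$ *up* if its net flow $\mathbf 1^\top Me_c-\pi e_c$ is nonnegative, and *down* otherwise. Let $I_c$ be the set of categories from which one can cross $c$ by following the labels:

- If $c$ is up, $I_c=\{a,\dots,c-1\}$, where $a$ is smallest such that cutoffs $a+1,\dots,c$ are all up.
- If $c$ is down, $I_c=\{c,\dots,b\}$, where $b$ is largest such that cutoffs $c,\dots,b$ are all down.

Form the square matrix $P[I_c]$ by keeping the rows of $P$ in $I_c$ and adding each column outside $I_c$ to the nearest column inside it. Call a table *regular* if its row sums are positive and every $P[I_c]$ is nonsingular. Regularity is a property of the observed distribution.

Say that cutoff $d$ is *inside* $I_c$ if both $d-1$ and $d$ belong to $I_c$. In increasing order of $|I_c|$, set $k_c=e_c$ outside $I_c$ and obtain the remaining entries of $k_c$ from

$$k_c^\top M\mathbf 1=\mathbf 1^\top Me_c,\qquad k_c^\top Me_d=k_d^\top Me_c\quad(d\text{ inside }I_c). \tag{3.3}$$

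The equations $K\mathbf 1=\mathbf 1$ and $Ke_c=k_c$ then define a matrix.

Regularity can be replaced by a shape restriction.

**Assumption 4 (Total positivity and overlap).** There is a real-valued type $\alpha$ with $\mathbb P(D=0\mid\alpha)>0$ such that, given $(\alpha,D)$, the answers $Y_0$ and $W$ are independent with distribution $p(\alpha)$. Moreover, $\det[p_{j_l}(\alpha_i)]_{i,l\le m}\ge0$ for every $m$, all $\alpha_1<\dots<\alpha_m$ and all $j_1<\dots<j_m$.

The determinant inequalities hold when the baseline answer thresholds $\alpha+\varepsilon$ at common cutoffs, with independent normal, logistic, Gumbel or Laplace noise (Karlin, 1968). The analyst need not know the noise law or the cutoffs. The type may take one value, several values or a continuum.

**Proposition 2 (Identification from Two Waves).** Suppose that Assumptions 1–3 hold.

(a) If $M$ is regular, then $K$ is the only one-way transition matrix that solves (3.2), and it is given by (3.3). The table is regular whenever $P_{jj}>1/2$ for all $j$. For each one-way $K$ with positive diagonal, it is regular for Lebesgue-almost every $S$.

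(b) Suppose instead that Assumption 4 holds and that $K$ has positive diagonal. Then every one-way transition matrix $\widetilde K$ that solves (3.2) satisfies $r\widetilde K=rK$, whatever the rank of $M$.

In both cases, every $\zeta_j$ is identified.

(c) Conversely, suppose that $S$ has positive entries and that $K$ is upper triangular with positive entries on and above the diagonal. If $M$ is not regular, then for almost every $r$, Assumptions 1–3 alone do not identify the counterfactual distribution.

The discrete point estimator of Athey and Imbens (2006) equals $rK$ for one particular one-way matrix, the rank-preserving coupling of the control group's margins. It agrees with (3.3) when every $I_c$ is a singleton, as with a binary outcome. In general many one-way matrices fit the margins, and Proposition 2 lets the panel choose among them.

### 3.3 The share who benefit

The argument can be applied a second time, with the treatment in the role of the trend.

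**Assumption 5 (One-way treatment transition).** There is a one-way transition matrix $L$ with $\mathbb P(Y_1(1)=k\mid Y_1(0)=j,Y_0,D=1)=L_{jk}$.

Monotone treatment response is one way for $L$ to be one-way. The assumption also says that, given the untreated answer, the baseline answer does not predict the treated one. Wu and Mao (2025) use a similar invariance across several experiments. The treatment and the trend may push in opposite directions.

Let $M^1$ and $S^1$ be the tables of $(Y_0,Y_1)$ and $(Y_0,W)$ among the treated.

**Proposition 3 (Joint Distribution of the Potential Outcomes).** Suppose that Assumptions 1–3 and 5 hold, and that $M$ and $M^*=K^\top M^1$ are regular. Then $L$ is obtained by applying (3.3) to $M^*$, and

$$\mathbb P(Y_1(0)=j,\,Y_1(1)=k\mid D=1)=(rK)_jL_{jk}.$$

For given $K$ and $L$ with positive diagonals, $M^*$ is regular for almost every $S^1$.

Summing over $j<k$ gives the share who strictly benefit. The data thus distinguish a treatment that moves a few people far from one that moves many people a little.

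### 3.4 Continuous outcomes

The principle does not depend on having finitely many categories. Let the outcome lie in $[0,1]$, after a monotone rescaling if needed. Call a transition kernel *rising* if it sends $y$ to $h(Z)$, where:

- $h$ is an increasing homeomorphism of $[0,1]$;
- $Z=y$ with probability $s(y)$ and $Z>y$ otherwise, with $s$ continuous and positive;
- for some finite atomless measure $\nu$, we have $\mathbb P(Z\in B,\,Z>y)\le\nu(B)$ for all $y$ and all Borel sets $B$.

The case $s\equiv1$ is the trend of changes-in-changes. In general, an unknown fraction of respondents jump by random amounts whose law depends on where they start.

Let $H_c$ be the closure, in $L^2$ of the controls' type distribution, of the functions $\alpha\mapsto\mathbb E[f(Y_0)\mid\alpha]$ with $f$ bounded and zero on $(c,1]$.

**Proposition 4 (Identification without Rank Preservation).** Suppose that Assumptions 1 and 2 hold with a rising kernel, and that $Y_0$ has no atoms. Suppose that Assumption 4 holds, with its determinant inequalities imposed for every finite partition of $[0,1]$ into intervals. Within the class of rising kernels, the law of $Y_1(0)$ given $D=1$ is identified if either

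(a) $h$ is known, or

(b) $H_c\ne H_d$ whenever $c<d$, in which case $h$ is also identified.

Case (a) includes an unchanged measurement scale, $h(y)=y$, and needs no completeness condition. The condition in (b) holds, for example, for an index with Laplace noise when the controls' types have full support on $\mathbb R$.

### 3.5 Estimation

Return to $J$ categories. Let $\widehat M$ and $\widehat r$ be sample frequencies from independent random samples of $n_0$ controls and $n_1$ treated respondents, and let $n=\min(n_0,n_1)$. The *recursive estimator* $\widehat K$ applies (3.3) to $\widehat M$. The *minimum-distance estimator* $\check K$ minimizes the Frobenius norm of $K^\top\widehat M-\widehat M^\top K$ over one-way transition matrices. This is a convex program for each labeling of the cutoffs, and $\widehat r\check K$ is always a probability distribution.

**Proposition 5 (Large-Sample Properties).** Suppose that Assumptions 1–3 hold.

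(a) If $M$ is regular, no net flow is zero, and $n_1/n_0$ has a finite positive limit, then $\sqrt n(\widehat r\widehat K-rK)$ is asymptotically normal with mean zero.

(b) Fix $\epsilon>0$. There are $C,\gamma>0$, depending only on $J$ and $\epsilon$, such that

$$\mathbb E\|\widehat r\check K-rK\|\le Cn^{-\gamma}$$

for every population that satisfies Assumption 4, has $\pi_j\ge\epsilon$ and $K_{jj}\ge\epsilon$ for all $j$, and has a treated-to-control density ratio of types at most $1/\epsilon$.

Part (b) is uniform over singular tables and zero net flows. I do not determine the best exponent $\gamma$.

### 3.6 Assessing the assumptions

The assumptions have implications that can be checked without an additional pre-treatment wave.

**Proposition 6 (Diagnostics from Two Waves).**

(a) Let $M$ be regular and let $K$ be the output of (3.3). The observed distribution is compatible with Assumptions 1–3 if and only if $K$ is nonnegative and $M=SK$ for some symmetric nonnegative $S$.

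(b) Drop Assumption 3. Suppose that a binary covariate splits the controls into two strata that satisfy Assumptions 1 and 2 with the same $K$, and that their tables $M_A,M_B$ are nonsingular. Put $G=(M_A^\top)^{-1}M_B^\top$ and $R=M_A^{-1}M_B$. Then

$$K=[\mathbf 1,G\mathbf 1,\dots,G^{J-1}\mathbf 1]\,[\mathbf 1,R\mathbf 1,\dots,R^{J-1}\mathbf 1]^{-1}$$

whenever the inverse exists.

When such a covariate is available, part (b) recovers an unrestricted $K$, so that Assumption 3 can be inspected directly.

## 4 Numerical Findings

The following populations are constructed, and the calculations involve no sampling error. There are four types, with baseline response probabilities

$$(1,0,0),\quad(\tfrac12,\tfrac12,0),\quad(0,\tfrac12,\tfrac12),\quad(0,0,1).$$

Their shares are $(.1,.4,.4,.1)$ among the controls and $(.5,.2,.2,.1)$ among the treated. Hence $\pi=(.3,.4,.3)$ and $r=(.6,.2,.2)$. The answers $Y_0$ and $W$ are independent given the type.

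In the first population the trend takes single steps, with $K_{01}=.2$ and $K_{12}=.15$. In the second it skips a category, with $K_{02}=.2$. All other off-diagonal entries are zero. In percent, the turnover tables are

$$M_{\rm step}=\begin{pmatrix}16&12.5&1.5\\8&19&13\\0&8.5&21.5\end{pmatrix},\qquad M_{\rm skip}=\begin{pmatrix}16&10&4\\8&20&12\\0&10&20\end{pmatrix}.$$

Both have follow-up margin $(.24,.40,.36)$. Let the treated have follow-up distribution $(.48,.24,.28)$ in both populations. Then all four marginal distributions coincide.

Recursion (3.3) gives $K_{00}=.8$ and then, with $M$ in percent,

$$30K_{02}+40K_{12}=6,\qquad 16K_{02}+8K_{12}=.8\,M_{02}.$$

These equations return the correct trend in each population.

**Table 1.** Effect on the top category, $\zeta_2$, in percentage points.

| Method | Step | Skip |
|---|---:|---:|
| Truth | 5.0 | −4.0 |
| Proposed | 5.0 | −4.0 |
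| DID on the dichotomized outcome | 2.0 | 2.0 |
| Yamauchi (2020), probit link | 3.2 | 3.2 |
| Athey–Imbens point estimator | 5.0 | 5.0 |
| Conditioning on the baseline answer | 4.2 | 0.7 |

Any point estimate based on the margins alone misses the sign in at least one population. Repeated cross-sections therefore cannot replace the panel in Proposition 2.

## 5 Concluding Remarks

With conditionally independent ordinal responses, robustness to arbitrary time-invariant confounding forces the trend to be a common matrix. I showed that two waves identify the resulting counterfactual when the noise is exchangeable and the trend is a one-way transition, under either set of conditions in Proposition 2.

These assumptions have content. Assumption 2 generally fails if respondents with the same $W$ react to the trend differently according to their type, as they do under a latent shift. The model therefore does not nest that of Yamauchi (2020). Assumptions 1 and 3 cannot in general accommodate a rise in noise that sends additional respondents both ways across a cutoff. I have not reanalyzed the gun control data, where Proposition 6 would be the first thing to check. Appendix B extends the method to staggered adoption, which Yamauchi left for future work.

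## References

Ahn, Y. and H. Kasahara (2026). Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914.

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Barney, D. and B. Schaffner (2019). Reexamining the effect of mass shootings on public support for gun control. *British Journal of Political Science* 49.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Boussim, O. (2025). Compositional difference-in-differences. arXiv:2510.11659.

Caussinus, H. (1965). Contribution à l'analyse statistique des tableaux de corrélation. *Annales de la Faculté des Sciences de Toulouse* 29.

Coleman, J. (1964). *Models of Change and Response Uncertainty*. Prentice-Hall.

Ding, P. and F. Li (2019). A bracketing relationship between difference-in-differences and lagged-dependent-variable adjustment. *Political Analysis* 27.

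Ghanem, D., D. Kédagni and I. Mourifié (2023). Evaluating the impact of regulatory policies on social welfare in difference-in-difference settings. Preprint.

Heise, D. (1969). Separating reliability and stability in test-retest correlation. *American Sociological Review* 34.

Hounyo, U. (2026). Identification contacts: Inference on policy effects with discrete outcomes. arXiv:2612.43979.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. Preprint.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Koch, B. and K. Imai (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

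Lax, P. (1954). Symmetrizable linear transformations. *Communications on Pure and Applied Mathematics* 7.

Lu, J., P. Ding and T. Dasgupta (2018). Treatment effects on ordinal outcomes: Causal estimands and sharp bounds. *Journal of Educational and Behavioral Statistics* 43.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Newman, B. and T. Hartman (2019). Mass shootings and public support for gun control. *British Journal of Political Science* 49.

Sun, J. and E. Tchetgen Tchetgen (2025). On a debiased and semiparametric efficient changes-in-changes estimator. arXiv:2507.07228.

Wooldridge, J. (2023). Simple approaches to nonlinear difference-in-differences with panel data. *Econometrics Journal* 26.

Wu, P. and X. Mao (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. Preprint.

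Yamauchi, S. (2020). Difference-in-differences for ordinal outcomes: Application to the effect of mass shootings on attitudes toward gun control. arXiv:2009.13404.

Zaller, J. and S. Feldman (1992). A simple theory of the survey response. *American Journal of Political Science* 36.

# Appendix

## A Proofs of Propositions

### A.1 Lemmas

In Lemmas 1 and 2, $M$ is any probability table with positive row sums, and the labels are computed from $M$. Write $j\to k$ if $j=k$ or if every cutoff between $j$ and $k$ is labeled in the direction from $j$ to $k$. Let $\mathcal T$ be the set of real matrices whose $(j,k)$ entry is zero unless $j\to k$.

**Lemma 1 (Structure of one-way matrices).**

(i) Every one-way transition matrix that solves (3.2) belongs to $\mathcal T$.

(ii) $\mathcal T$ is closed under products, and a member with no zero on its diagonal has an inverse in $\mathcal T$.

(iii) If $N\in\mathcal T$ and $N\mathbf 1=0$, then $Ne_c$ vanishes outside $I_c$.

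*Proof.* (i) Multiplying (3.2) by $\mathbf 1$ gives $\pi K=\mathbf 1^\top M$. The net flow at $c$ is therefore

$$\sum_{j<c\le k}\pi_jK_{jk}-\sum_{k<c\le j}\pi_jK_{jk}.$$

At most one sum is nonzero, so the sum that runs against the label vanishes. Since $\pi_j>0$, each entry of $K$ in that sum vanishes.

(ii) A path that follows the labels cannot turn back, because it would recross the cutoff it has just crossed. Hence $\to$ is a partial order. Transitivity gives closure under products. Listing the categories in a linear extension of this order makes all members of $\mathcal T$ triangular. A member with no zero on its diagonal is thus invertible, and its inverse is a polynomial in it.

(iii) We have $(Ne_c)_j=\sum_kN_{jk}\{e_c(k)-e_c(j)\}$. A nonzero term requires a move $j\to k$ across $c$, and hence $j\in I_c$. ∎

**Lemma 2 (The recursion).** If $M$ is regular, then (3.3) has a unique solution, and every one-way transition matrix that solves (3.2) equals the resulting matrix.

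*Proof.* There are $|I_c|-1$ cutoffs $d$ inside $I_c$, and each has $|I_d|<|I_c|$. Step $c$ is thus a square linear system with a known right-hand side. Its coefficient vectors are the restrictions to $I_c$ of $Mg$, where $g$ is $\mathbf 1$ or one of these $e_d$. These functions $g$ form a basis for the span of the indicators of the merged categories that define $P[I_c]$. Since $M=\operatorname{diag}(\pi)P$, the system is nonsingular exactly when $P[I_c]$ is.

Let $K$ be a one-way solution of (3.2). Lemma 1, applied to $K$ and $K-I$, shows that $Ke_c=e_c$ outside $I_c$. Equation (3.2) says that $(Kf)^\top Mg=(Kg)^\top Mf$ for all $f,g$. Taking $f=e_c$ shows that the vectors $Ke_c$ satisfy (3.3). ∎

**Lemma 3 (Positivity of residuals).** Let $x_1,\dots,x_m$ be vectors in an inner product space, and suppose that all minors of their Gram matrix $\Gamma$ are nonnegative. Let $w_j$ be the residual of $x_j$ after projection on the span of $x_1,\dots,x_{j-1}$. Then $\langle w_j,x_k\rangle\ge0$ for all $j,k$. In particular, $\langle w_j,\sum_kx_k\rangle\ge\|w_j\|^2$.

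*Proof.* The inner product is zero for $k<j$ and equals $\|w_j\|^2$ for $k=j$. For $k>j$, let $B\subset\{1,\dots,j-1\}$ index a basis of the span of the earlier vectors. The Schur complement formula gives

$$\langle w_j,x_k\rangle=\frac{\det\Gamma[B\cup\{j\},\,B\cup\{k\}]}{\det\Gamma[B,B]}\ge0,$$

where an empty determinant is one. ∎

The next lemma is a classical device of Krein and of Lax (1954).

**Lemma 4 (Growth bounds the norm).** Let $T$ be symmetric for a positive semidefinite bilinear form. If $\|T^nx\|\le C\rho^n$ for all $n$, then $\|Tx\|\le\rho\|x\|$.

*Proof.* By Cauchy–Schwarz, $\|T^nx\|^2=\langle x,T^{2n}x\rangle\le\|x\|\,\|T^{2n}x\|$. Iteration gives $\|Tx\|\le\|x\|^{1-2^{-k}}\|T^{2^k}x\|^{2^{-k}}$. Let $k\to\infty$. ∎

### A.2 Proofs

**Proof of Proposition 1.** (a) If $p_1=p_0K$, the counterfactual distribution is $rK$, so the model is robust.

Conversely, let the model be robust and suppose that $\sum_{i=1}^mc_ip_0(\alpha_i)=0$ for distinct types $\alpha_i$. Summing the coordinates gives $\sum_ic_i=0$. Give the controls weight $1/m$ on each $\alpha_i$, give the treated weight $1/m+tc_i$, and let $Y_1(1)$ be constant. For small $|t|$ this is a valid population, and its observed law does not depend on $t$. Robustness forces $\sum_ic_ip_1(\alpha_i)=0$. Hence $p_0(\alpha)\mapsto p_1(\alpha)$ extends to a linear map, with some matrix $K$. If $p_0(\alpha)$ is a point mass at $j$, then row $j$ of $K$ is the distribution $p_1(\alpha)$.

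(b) Sufficiency is clear. If the model is robust, part (a) gives constants such that

$$F_1(\kappa_{c1}+x)=b_c+\sum_dB_{cd}F_0(\kappa_{d0}+x)\qquad\text{for all }x.$$

Letting $x\to-\infty$ gives $b_c=0$. Let $\varphi_t$ be the characteristic function of $F_t$. Taking Fourier–Stieltjes transforms yields

$$\varphi_1=\varphi_0R_c,\qquad R_c(\xi)=\sum_dB_{cd}\,e^{i(\kappa_{c1}-\kappa_{d0})\xi}.$$

Since $\varphi_0\ne0$ near zero, the exponential sums $R_c$ agree near zero and so are identical. Their value at zero is one.

If $\lambda$ is a frequency of this common sum, then $\kappa_{c1}-\lambda$ is a baseline cutoff for every $c$. Both lists of cutoffs are strictly increasing and have the same length, so $\kappa_{c1}-\lambda=\kappa_{c0}$ for every $c$. Thus $B_{cd}=0$ for $d\neq c$ and $B_{cc}=1$, which means that $p_1=p_0$. ∎

**Proof of Proposition 2.** Any rival model that satisfies Assumptions 1–3 and fits the data has a one-way trend $\widetilde K$ solving (3.2). Its counterfactual is $r\widetilde K$. The claims in (a) and (b) therefore imply identification.

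(a) Uniqueness is Lemma 2. If all $P_{jj}>1/2$, each $P[I_c]$ is a transition matrix whose diagonal entries exceed $1/2$. It is strictly diagonally dominant and hence nonsingular.

Now fix a one-way $K$ with positive diagonal. By the proof of Lemma 1(i), a cutoff is down exactly when $K$ crosses it downward, so the labels do not depend on $S$. Each quantity $\det P[I_c]\prod_{j\in I_c}\pi_j$ is a homogeneous polynomial in $S$. At a positive diagonal $S$ we have $P=K$, and $K[I_c]$ is triangular with positive diagonal. The polynomials are thus nonzero, and they vanish only on a null set of symmetric probability tables.

(b) Under Assumption 4, $S=\mathbb E[p(\alpha)^\top p(\alpha)\mid D=0]$. By the integral form of the Cauchy–Binet formula, each minor of $S$ is an integral, over ordered types, of a product of two minors of $p$. So all minors of $S$ are nonnegative.

Put $\langle f,g\rangle=f^\top Sg$, and let $H$ be $\mathbb R^J$ modulo vectors of norm zero. Define

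$$N=\widetilde KK^{-1}-I.$$

By Lemma 1, $N$ exists and belongs to $\mathcal T$, and $N\mathbf 1=0$. Equation (3.2) for $\widetilde K$ reads $\widetilde K^\top SK=K^\top S\widetilde K$, which gives $N^\top S=SN$. In particular,

$$\|Nf\|^2=\langle f,N^2f\rangle. \tag{A.1}$$

So $N$ preserves vectors of norm zero and defines a self-adjoint operator on $H$. I show that this operator is zero. Fix an up cutoff $c$, with $I_c=\{a,\dots,c-1\}$.

*Step 1: $Ne_a=0$.* For $a=0$ this is $N\mathbf 1=0$. Otherwise cutoff $a$ is down and cutoff $a+1$ is up, so $I_a=\{a\}$. By Lemma 1(iii), $Ne_a=x\delta_a$ for some number $x$. Then

$$x\pi_a=\langle\mathbf 1,Ne_a\rangle=\langle N\mathbf 1,e_a\rangle=0.$$

*Step 2: $N\delta_j=0$ in $H$ for $j\in I_c$.* Let $V_j\subset H$ be the span of $\delta_a,\dots,\delta_j$, with $V_{a-1}=\{0\}$. For $j\in I_c$, the relation $i\to j$ implies $a\le i\le j$. Hence $NV_j\subset V_j$.

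Let $w_j$ be the residual of $\delta_j$ after projection on $V_{j-1}$. Being self-adjoint, $N$ preserves $V_j\cap V_{j-1}^\perp$, so $Nw_j=\lambda_jw_j$ for some $\lambda_j$. By Step 1,

$$\lambda_j\langle w_j,e_a\rangle=\langle w_j,Ne_a\rangle=0.$$

Lemma 3, applied to $\delta_a,\dots,\delta_{J-1}$, gives $\langle w_j,e_a\rangle\ge\|w_j\|^2$. So $w_j=0$ or $\lambda_j=0$. The $w_j$ span $V_{c-1}$, which proves the step.

*Step 3: conclusion.* By Lemma 1(iii), $Ne_c$ lies in $V_{c-1}$. Step 2 gives $N^2e_c=0$ in $H$, and (A.1) gives $Ne_c=0$ in $H$. Down cutoffs are handled by reversing the order of the categories and the labels. This preserves the minors of $S$, and Steps 1 and 2 do not use the convention for labeling zero flows.

Since $\mathbf 1,e_1,\dots,e_{J-1}$ span $\mathbb R^J$, we have for every $f$

$$\mathbb E[(p(\alpha)Nf)^2\mid D=0]=\|Nf\|^2=0.$$

Thus $p(\alpha)N=0$ almost surely among the controls and, by overlap, among the treated. Averaging gives $rN=0$, that is, $r\widetilde K=rK$.

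(c) All cutoffs are up, and $I_c=\{0,\dots,c-1\}$. System (3.3) then has one equation for each pair of basis vectors among $\mathbf 1,e_1,\dots,e_{J-1}$. For upper triangular matrices with unit row sums, it is therefore equivalent to (3.2). The system is square and block triangular, and one diagonal block is singular. Hence there is a nonzero upper triangular $Q$ with $Q\mathbf 1=0$ and $Q^\top M=M^\top Q$.

For small $|t|$, $K+tQ$ is an invertible one-way transition matrix. The table $M(K+tQ)^{-1}$ is symmetric, has positive entries and sums to one. This gives a model for the controls. For the treated, set $W=Y_0$, draw $Y_1(0)$ from $K+tQ$, and keep the observed law of $(Y_0,Y_1(1))$. Each of these models fits the data. Their counterfactuals $rK+trQ$ differ unless $rQ=0$, which defines a null set of $r$. ∎

**Proof of Proposition 3.** Proposition 2(a) identifies $K$, and hence $M^*$. By Assumptions 2 and 5, $M^1=S^1KL$. Thus $M^*=S^*L$, where $S^*=K^\top S^1K$ is a symmetric probability table. So $L$ solves (3.2) for $M^*$, and Lemma 2 identifies it. The joint distribution follows from (3.1) and Assumption 5.

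For the last claim, the row sums $rK$ of $M^*$ are positive whenever $r$ has positive entries. By the proof of Proposition 2(a), regularity then fails only on the zero set of a nonzero homogeneous polynomial in $S^*$. Since $K$ is invertible, $S^1\mapsto S^*$ is an invertible linear map of symmetric matrices. The exceptional set of $S^1$ is therefore null. ∎

**Proof of Proposition 4.** Let $\mathcal B$ be the space of bounded Borel functions on $[0,1]$, and let $\mathcal B_c$ consist of those that vanish on $(c,1]$. Let $\pi$ be the law of $Y_0$ among the controls. Write $\bar f(\alpha)=\mathbb E[f(Y_0)\mid\alpha]$ and

$$\langle f,g\rangle=\mathbb E[f(Y_0)g(W)\mid D=0]=\mathbb E[\bar f(\alpha)\bar g(\alpha)\mid D=0].$$

Then $\|f\|\le\|f\|_{L^2(\pi)}\le\|f\|_\infty$. Identifying $f$ with $\bar f$, the space $H_c$ is the closure of $\mathcal B_c$ in $H=H_1$. Let $\Pi_c$ be the orthogonal projection on $H_c$. Since $\pi$ has no atoms, $\Pi_0=0$.

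A rising kernel acts by $Kf=A(f\circ h)$. Here $A=s+V$, where $s$ acts by multiplication and $V$ integrates over jumps. Jumps are strictly upward and dominated by $\nu$. Integrating over $z_1<\dots<z_n$ gives

$$\|(s^{-1}V)^n\|_\infty\le\frac{(\nu[0,1]/\min s)^n}{n!}.$$

By the Neumann series, $A$ has a bounded inverse on $\mathcal B$, and both $A$ and $A^{-1}$ preserve every $\mathcal B_c$.

Consider a rival model that satisfies Assumptions 1 and 2 and fits the data. Let its rising kernel $\widetilde K$ have components $\tilde h$, $\tilde s$ and $\widetilde A$. Put $U=\widetilde KK^{-1}$, so that $U\mathbf 1=\mathbf 1$.

*Step 1: $U$ is bounded, invertible and self-adjoint on $H$.* The observed quantity $\mathbb E[\widetilde Kf(Y_0)\,g(Y_1)\mid D=0]$ is symmetric in $(f,g)$ under the rival model. Under the true model it equals $\langle\widetilde Kf,Kg\rangle$. Hence $U$ is symmetric, and so is $U^{-1}$. Both are bounded for $\|\cdot\|_\infty$, so Lemma 4 shows that both extend to bounded operators on $H$.

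*Step 2: $U$ commutes with each $\Pi_c$, and $\tilde h=h$.* Let $c'=\tilde h^{-1}(h(c))$. Then $U\mathcal B_c=\mathcal B_{c'}$, and so $UH_c=H_{c'}$. The spaces are nested, so either $U$ or $U^{-1}$ maps $H_c$ into itself. A self-adjoint operator commutes with the projection on a closed invariant subspace. Hence both $U$ and $U^{-1}$ commute with $\Pi_c$, and $H_{c'}=H_c$.

In case (b) this forces $c'=c$ for all $c$. In case (a), $\tilde h=h$ by hypothesis. In both cases, $U=\widetilde AA^{-1}$.

*Step 3: $U$ is locally close to a scalar.* For an interval $I=(c,d]$, put $\Pi_I=\Pi_d-\Pi_c$. The quotient $\mathcal B_d/\mathcal B_c$ is the space of bounded Borel functions on $I$. On this quotient, $A$ differs from the scalar $s(d)$ by at most $\sup_I|s-s(d)|+\nu(I)$ in operator norm. The analogous bound holds for $\widetilde A$. These bounds tend to zero uniformly with the length of $I$, and $s$ is bounded away from zero.

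Fix $\varepsilon>0$. For every sufficiently short $I$, the operator induced by $U$ on the quotient is therefore within $\varepsilon$ of $\beta_I=\tilde s(d)/s(d)$. For $f\in\mathcal B_d$ we have $\|\Pi_If\|\le\sup_I|f|$, and hence

$$\|(U-\beta_I)^n\Pi_If\|=\|\Pi_I(U-\beta_I)^nf\|\le\varepsilon^n\|f\|_\infty.$$

The vectors $\Pi_If$ are dense in the range of $\Pi_I$. Lemma 4 gives

$$\|(U-\beta_I)\Pi_I\|\le\varepsilon. \tag{A.2}$$

*Step 4: if $\Pi_I\ne0$, then $\Pi_I\mathbf 1\ne0$.* Take nested partitions of $(0,1]$ into right-closed intervals, with mesh tending to zero and with $c$ and $d$ among the endpoints. For each partition, the Gram matrix of the cell indicators has nonnegative minors, as in the proof of Proposition 2(b). Let $u_j$ be the nonzero residuals from Lemma 3, normalized to length one. For every step function $f$ on the partition, the lemma gives

$$|\langle u_j,f\rangle|\le\|f\|_\infty\langle u_j,\mathbf 1\rangle.$$

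Square this inequality and sum over the cells contained in $I$. The result is

$$\|(\Pi'_d-\Pi'_c)f\|\le\|f\|_\infty\|(\Pi'_d-\Pi'_c)\mathbf 1\|,$$

where $\Pi'_c$ projects on the step functions in $\mathcal B_c$. These step functions become dense in $\mathcal B_c$ for the $L^2(\pi)$ norm, and hence in $H_c$. So $\Pi'_c\to\Pi_c$ and $\Pi'_d\to\Pi_d$ strongly as the partitions are refined. Thus $\|\Pi_If\|\le\|f\|_\infty\|\Pi_I\mathbf 1\|$ for a set of $f$ that is dense in $H$, which proves the step.

*Step 5: conclusion.* Partition $(0,1]$ into intervals short enough for (A.2). If $\Pi_I\ne0$, Steps 2 and 4 show that $\Pi_I\mathbf 1$ is a nonzero vector fixed by $U$. Then (A.2) gives $|1-\beta_I|\le\varepsilon$, and so $\|(U-1)\Pi_I\|\le2\varepsilon$. The projections $\Pi_I$ are mutually orthogonal, commute with $U$ and sum to the identity. Hence $\|U-1\|\le2\varepsilon$. As $\varepsilon$ is arbitrary, $U$ is the identity on $H$.

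It follows that $\mathbb E[(\widetilde Kf-Kf)(Y_0)\mid\alpha]=0$ almost surely among the controls and, by overlap, among the treated. The two models therefore give the same value of $\mathbb E[f(Y_1(0))\mid D=1]$ for every $f\in\mathcal B$.

To verify the Laplace example, work on the original real scale with noise density $e^{-|u|}/2$. Every member of $H_c$ is a multiple of $e^{-\alpha}$ almost everywhere on $\alpha>c$. For the indicator $f$ of $(c,d]$ and for $c<\alpha<d$, we have $\bar f(\alpha)=1-\tfrac12e^{c-\alpha}-\tfrac12e^{\alpha-d}$. Under full support this is not such a multiple, so $H_d\ne H_c$. ∎

**Proof of Proposition 5.** (a) In a neighborhood of $M$, the labels are constant and the table stays regular. There the output of (3.3) is a rational function of the table with nonvanishing denominator. The claim follows from the multinomial central limit theorem and the delta method.

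(b) Let $\mathcal C$ be the set of quadruples $(S,K,r,\widetilde K)$ such that:

- $S$ is a symmetric probability table with nonnegative minors and row sums at least $\epsilon$;
- $K$ and $\widetilde K$ are one-way transition matrices, with $K_{jj}\ge\epsilon$ for all $j$;
- $r$ is a distribution, and $S-\epsilon r^\top r$ is positive semidefinite.

This set is compact and semialgebraic. Every population in the statement satisfies the last condition, because Jensen's inequality and the bound on the density ratio give $(rf)^2\le f^\top Sf/\epsilon$.

On $\mathcal C$ define $u=\|\widetilde K^\top SK-K^\top S\widetilde K\|$ and $v=\|r(\widetilde K-K)\|$. If $u=0$, the proof of Proposition 2(b) gives $N^\top SN=0$ using only the listed properties. The last condition then gives $rN=0$, so $v=0$.

The Łojasiewicz inequality states that if $u$ and $v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|^m\le C_1|u|$ for some integer $m\ge1$ and constant $C_1$ (Bochnak, Coste and Roy, 1998, Corollary 2.6.7).

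The sample criterion differs from $u$ by at most $C_2\|\widehat M-M\|$, uniformly over transition matrices, where $C_2$ depends only on $J$. Since $\check K$ minimizes the sample criterion and $u=0$ at $K$, we have $u\le2C_2\|\widehat M-M\|$ at $\check K$. Both $\mathbb E\|\widehat M-M\|$ and $\mathbb E\|\widehat r-r\|$ are at most $n^{-1/2}$. Jensen's inequality gives the claim with $\gamma=1/(2m)$. ∎

**Proof of Proposition 6.** (a) Necessity follows from Lemma 2 and (3.1). For sufficiency, $K$ is a transition matrix with $Ke_c=e_c$ outside $I_c$. It therefore crosses $c$ only from $I_c$, which lies on one side of $c$, so it is one-way. The entries of $S$ sum to one, because $M\mathbf 1=S\mathbf 1$. Draw $(Y_0,W)$ from $S$ for the controls, and set $W=Y_0$ for the treated. Draw $Y_1(0)$ from $K$ given $W$. For the treated, draw $Y_1(1)$ from its observed law given $Y_0$. This model satisfies Assumptions 1–3 and reproduces the data.

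(b) Write $M_A=S_AK$ and $M_B=S_BK$, with $S_A$ and $S_B$ symmetric. All factors are nonsingular. Taking a ratio of tables, as in Hu (2008), gives $R=K^{-1}S_A^{-1}S_BK$. By symmetry, $S_A^{-1}S_B$ equals the observed matrix $G$. Hence $KR=GK$. Since $K\mathbf 1=\mathbf 1$, we obtain $KR^m\mathbf 1=G^m\mathbf 1$ for every $m\ge0$, which is the stated formula. ∎

## B Extension to Staggered Adoption

Suppose that cohort $g\ge1$ is first treated in wave $g$, that there is no anticipation, and that some respondents are never treated. Suppose that Assumptions 1–3 hold for each pair $(Y_{t-1}(0),Y_t(0))$, with the cohort in place of $D$ and with a matrix $K_t$ common to all cohorts. This is the case if, given the type and the cohort, untreated answers are independent with distributions $p(\alpha)K_1\cdots K_t$ for one-way transition matrices $K_t$.

If the consecutive turnover tables of the never treated are regular, Proposition 2(a) identifies every $K_t$. Let $r_g$ be the observed distribution of cohort $g$ in wave $g-1$. Applying (3.1) repeatedly shows that its counterfactual distribution in wave $t\ge g$ is

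$$r_gK_gK_{g+1}\cdots K_t.$$

All cohort-by-wave effects are then identified, with no restriction on how they vary across cohorts or over time.
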